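# The optimal order of convergence attainable from filter information for systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multidimensional filter divides $n$ equations into $m$ blocks and records the norm of the residual of each block. We determine how fast this information allows a method to converge to a nonsingular root. Methods may be adaptive and randomized, have unlimited memory, and use exact real arithmetic. For blocks of equal size, the optimal local order per filter evaluation is $1+\Theta(m\ln n/n^2)$ as $n\to\infty$. The constant is $2+o(1)$ when both $m$ and $n/m$ tend to infinity. When single equations or partial derivatives are evaluated one at a time, the optimal order per evaluation is $1+(2+o(1))\ln n/n^2$, so Brent's methods of 1973 are asymptotically optimal. The upper bounds on the order hold for almost every entire system with respect to a Gaussian measure. They also bound the order of every derivative-free minimization method.

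**Key words.** systems of nonlinear equations, derivative-free method, multidimensional filter, optimal order, methods with memory

**AMS subject classification.** 65H10, 65Y20, 90C56

## 1 Introduction

We study the computation of a nonsingular root $x^*$ of the system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1}$$

when the cost is the number of evaluations. Divide the equations into blocks $I_1,\dots,I_m$ of sizes $k_1,\dots,k_m$. The multidimensional filter of Gould, Leyffer and Toint [10] judges a point by the vector

$$\phi(x)=(\phi_1(x),\dots,\phi_m(x)),\qquad \phi_j(x)=\|F_{I_j}(x)\|.$$

For $m=1$ this is the information contained in the merit function $\frac12\|F\|^2$.

Stojkovska [15] combines this filter with a derivative-free line search and random directions. With such directions, her method sees $F$ only through $\phi$. She remarks, without proof, that $m=n$ gives the best performance, and she gives no rate of convergence. This raises the question of how fast *any* method can converge from this information, and how much is gained by refining the partition.

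The classical measure of local speed is the *efficiency*, the logarithm of the order of convergence per evaluation. For one equation, Brent, Winograd and Wolfe [6] proved that function values give order at most two, whatever the memory. For systems, the question of the best efficiency goes back to Brent [4, 5]. Building on Brown [7] and Shamanskii [14], he constructed methods of efficiency $(2+o(1))\ln n/n^2$ per evaluation of one equation. The sequential secant method, when its points stay in general position, attains about half of this [12].

The known optimality results restrict either the method or the problem. Rabin [13] counts the scalar products needed to solve a linear system exactly. Woźniakowski [16] treats stationary iterations. The recent proofs of the Kung–Traub and Cordero–Torregrosa conjectures [9, 8] concern methods without memory. We know of no earlier bound that matches Brent's efficiency for methods with unlimited memory on analytic systems, and of none for filter information.

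Let $E_{\rm filt}$ be the optimal efficiency per evaluation of $\phi$. Let $E_{\rm meas}$ be the optimal efficiency per scalar measurement of one block, such as its norm, one of its components or one partial derivative. We prove that, as $n\to\infty$,

$$E_{\rm meas}=(2+o(1))\frac{\ln n}{n^2}\qquad\text{if }\max_jk_j=o(n), \tag{2}$$

$$E_{\rm filt}=\Theta\Big(\frac{m\ln n}{n^2}\Big)\qquad\text{if all blocks have the same size}. \tag{3}$$

The constant in (3) is $2+o(1)$ if $m\to\infty$ and $n/m\to\infty$. With blocks of size one, (2) shows that Brent's efficiency is asymptotically the best possible. By (3), a filter with $m$ equal blocks is $\Theta(m)$ times as efficient as the merit function. These statements are local: the error tends to zero for fixed $n$, and only then does $n$ grow.

The main work is the upper bound on the efficiency. As in [6], we perturb $F$ by functions that vanish at all earlier points. We then show that, almost surely, a long run of measurements multiplies the available precision by only about $n$. The length of this run is essentially the number of pairs of equations that lie in different blocks. The counting is related to the rank arguments of Rabin [13] and Abelson [1], which concern exact computation. Here it has to work for approximate solutions, nonlinear measurements and arbitrary measurable rules.

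Section 2 defines the methods and states an algorithm that uses only $\phi$. Section 3 proves its rate of convergence and the bound for all methods.

## 2 Filter information and the algorithm

Norms are Euclidean. Matrices regarded as parameters or tangent vectors carry the Frobenius norm, and linear maps carry the operator norm.

**Definition 1.** A *measurement* consists in choosing a block $j$, a point $z\in\mathbb R^n$ and a real polynomial $\psi$ of degree at most two, and receiving the number

$$\psi\big(F_{I_j}(z),F'_{I_j}(z)\big).$$

A *filter evaluation* returns $\phi(z)$, and so can be simulated by $m$ measurements.

A *method* is a sequence of Borel rules. From a starting point, a random seed and all earlier answers, these rules choose the next query and, after $t$ queries, an approximation $x_t$.

**Definition 2.** The *efficiency* of a run at a root $x^*$ is

$$\limsup_{t\to\infty}\frac1t\ln\ln\Big(3+\frac1{\|x_t-x^*\|}\Big)\in[0,\infty].$$

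A method *attains* $E$ if, for every real entire $F$, every nonsingular real root $x^*$ and almost every seed, the efficiency is at least $E$ from all starting points in some neighbourhood of $x^*$. We write $E_{\rm meas}$ and $E_{\rm filt}$ for the suprema of the attainable values when the queries are measurements and filter evaluations, respectively.

The algorithm below adapts the elimination of Brown and Brent to block norms. Put $f_j=\phi_j^2$. Near a root, a difference of $f_j$ along a direction $d$ approximates the linear combination $\langle F'_{I_j}(x^*)d,F_{I_j}(x)\rangle$ of the residuals. Thus $k_j$ random directions replace the $k_j$ components that cannot be observed.

A *schedule* is a list of nonempty sets $J_1,\dots,J_r\subset\{1,\dots,m\}$ such that each $j$ belongs to exactly $k_j$ of them.

**Algorithm 1.** *Elimination from block norms*

Step 0. Choose $x$, a schedule and an integer $\sigma\ge1$. Draw independent standard Gaussian directions $d_1,\dots,d_r\in\mathbb R^n$. In what follows, stop whenever $\phi(x)=0$.

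Step 1. Put $\alpha=\|\phi(x)\|^{1/2}$ and $V_0=\mathbb R^n$. For $i=1,\dots,r$, put $z_i=x+\alpha d_i$ and choose an orthonormal basis of $V_{i-1}$. Define a linear map $L_i:V_{i-1}\to\mathbb R^{J_i}$ on the basis vectors $v$ by

$$(L_iv)_j=\frac{f_j(z_i+\alpha^2v)-f_j(z_i)}{2\alpha^3},\qquad j\in J_i,$$

and put $V_i=\ker L_i$.

Step 2. Perform the following sweep $\sigma$ times. Put $\beta=\|\phi(x)\|$. For $i=1,\dots,r$, compute

$$b_j=\frac{f_j(x+\beta d_i)-f_j(x-\beta d_i)}{4\beta},\qquad j\in J_i,$$

and replace $x$ by $x-L_i^+b$, where $L_i^+$ is the pseudoinverse.

Step 3. Return to Step 1.

One pass through Steps 1 and 2 is a *cycle*. We use two schedules.

If all blocks have size $k$, take $r=k$ and $J_i=\{1,\dots,m\}$. The proof of Theorem 1 shows that $\dim V_i=n-im$ near the root. A cycle then costs at most

$$\tfrac12n(k+1)+k+\sigma(2k+1)\quad\text{filter evaluations}. \tag{4}$$

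For an arbitrary partition, take $r=n$ and let each $J_i$ have one element. Then $\dim V_i=n-i$, and a cycle costs at most

$$\tfrac12n(n+1)+n+\sigma(2n+m)\quad\text{measurements}. \tag{5}$$

## 3 Convergence results

We begin with the algorithm, which needs little smoothness.

**Assumption 1.** $F(x^*)=0$, the Jacobian $F'$ is Lipschitz continuous near $x^*$, and $F'(x^*)$ is nonsingular.

**Theorem 1.** *Under Assumption 1, for almost every choice of the directions there is a neighbourhood of $x^*$ from which Algorithm 1 converges to $x^*$. Every cycle, leading from $x$ to $x^+$, satisfies*

$$\|F(x^+)\|\le\|F(x)\|^{1+\sigma/4}.$$

*Proof.* Let $A_j=F'_{I_j}(x^*)$. Let $K_i$ have the rows $(A_jd_i)^TA_j$, $j\in J_i$, and let $K$ be the $n\times n$ matrix obtained by stacking the $K_i$. Almost surely, the $k_j$ vectors $A_jd_i$ with $j\in J_i$ form a basis of $\mathbb R^{k_j}$ for every $j$. Then $K$ is invertible. The constants below depend on $F$ and on the directions.

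Near $x^*$, the numbers $\|\phi(x)\|=\|F(x)\|$ and $\|x-x^*\|$ are comparable. Hence, in Step 1,

$$F_{I_j}(z_i)=\alpha A_jd_i+O(\alpha^2),\qquad F_{I_j}(z_i+\alpha^2v)-F_{I_j}(z_i)=\alpha^2A_jv+O(\alpha^3).$$

It follows that $L_i=K_i|_{V_{i-1}}+O(\alpha)$.

Let $\tilde K_i$ equal $L_i$ on $V_{i-1}$ and $K_i$ on $V_{i-1}^\perp$. The stacked matrix $\tilde K=K+O(\alpha)$ has a bounded inverse for small $\alpha$, and $V_i=\bigcap_{l\le i}\ker\tilde K_l$. Solving $\tilde Kv=(0,\dots,b,\dots,0)$ shows that $L_i$ is onto and that $\|L_i^+\|\le\|\tilde K^{-1}\|$.

Consider a sweep with $\beta\le\alpha$. By induction on $i$, all its points lie within $O(\beta)$ of $x^*$, and

$$b=K_i(x-x^*)+O(\beta^2)=\tilde K_i(x-x^*)+O(\alpha\beta).$$

After the $i$-th correction, $\tilde K_i(x-x^*)=O(\alpha\beta)$. Later corrections lie in $V_i\subset\ker\tilde K_i$ and preserve this estimate. The sweep therefore ends with $\|x-x^*\|=O(\alpha\beta)$, and with $\|F(x)\|\le\alpha^{1/2}\beta$ if $\alpha$ is small. Applying this $\sigma$ times proves the theorem. ■

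We turn to arbitrary methods.

**Assumption 2.** The system is given by

$$F_i(x)=\sum_{\nu\in\mathbb N_0^n}\xi_{i\nu}\frac{x^\nu}{\sqrt{\nu!}},\qquad i=1,\dots,n,$$

where the $\xi_{i\nu}$ are independent real standard Gaussian variables, independent of the seed.

Such an $F$ is almost surely entire. Every neighbourhood of a real entire map, in the topology of locally uniform convergence on $\mathbb C^n$, has positive probability.

Fix an integer $\omega\ge1$ and put

$$\Pi=\sum_{i<j}k_ik_j,\qquad T=\Big\lfloor\frac{\omega}{\omega+2}(\Pi-n)\Big\rfloor,\qquad S=3\omega n. \tag{6}$$

**Theorem 2.** *Let Assumption 2 hold and let $T\ge1$. Fix a method that uses measurements, and a starting point. With probability one, its efficiency at every nonsingular real root of $F$ is at most*

$$\frac{\ln(300\,\omega^2n)}{T}.$$

The proof uses three lemmas. We say that a semialgebraic set or map has *bounded complexity* if it is defined by a first-order formula whose size and degrees are bounded in terms of $n$ and $\omega$. Its coefficients are arbitrary. The positive constants $C$ and $c$ may change from line to line, and they never depend on these coefficients. We use the following standard facts from [2] and [17, Chapter 5].

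- **(S1)** A set of bounded complexity has at most $C$ connected components. Closures, relative interiors and semialgebraic selections can be taken of bounded complexity. For nonempty $Z$, the set $\overline Z\setminus Z$ has smaller dimension than $Z$. A semialgebraic map on a manifold is $C^1$ outside a semialgebraic set of smaller dimension.
- **(S2)** Let $Z$ have bounded complexity and dimension at most $e$. Its intersection with a ball of radius $\rho$ has $e$-dimensional volume at most $C\rho^e$. If $Z$ lies in the unit cube and $\rho\le1$, then $Z$ can be covered by $C\rho^{-e}$ balls of radius $\rho$.

All manifolds below are smooth, embedded and of pure dimension. Volume on a manifold means Hausdorff measure of that dimension.

The first lemma says that, at most points, large singular values produce actual displacements.

**Lemma 3.1.** *Let $M$ be a manifold in the unit cube, partitioned into at most $C$ parts, and let $X$ be a polynomial map into $\mathbb R^n$. Suppose that $M$, the parts and $X$ have bounded complexity. Let $\gamma>0$ and $0<\delta<1$. Denote by $U(\theta)$ the span of the left singular vectors of $X'(\theta)|_{T_\theta M}$ with singular values at least $\gamma$.*

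*There is a semialgebraic set $Z\subset M$ of volume at most $C\delta$ with the following property. If $\theta\in M\setminus Z$, $v\in U(\theta)$ and $\|v\|\le\gamma\delta/2$, then some $\theta'$ in the same part as $\theta$ satisfies*

$$X(\theta')-X(\theta)=v+v',\qquad v'\perp U(\theta),\qquad\|v'\|\le\frac{\|v\|}{2n}.$$

*Proof.* The case $e=\dim M=0$ is trivial, so let $e\ge1$. Let $\pi_\theta$ be the orthogonal projection onto $U(\theta)$. Refine the partition, still with boundedly many parts, so that $\|\pi_\theta-\pi_{\theta'}\|\le1/(4n)$ on each part.

In each part, take the largest subset that is open in $M$ and on which $\pi$ is $C^1$. Let $\Sigma$ be the complement in $\overline M$ of these disjoint open sets. By (S1), it has bounded complexity and dimension less than $e$. By (S2), the set

$$Z=\{\theta\in M:\operatorname{dist}(\theta,\Sigma)\le\delta\}$$

has volume at most $C\delta^{1-e}\delta^e=C\delta$.

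Let $\theta\notin Z$, and let $O$ be the open set that contains it. The intersection of $O$ with the closed ball of radius $\delta$ about $\theta$ is compact, because that ball misses $\Sigma$. For $\zeta\in O$, there is a unique $v(\zeta)\in U(\zeta)$ with $\pi_\theta v(\zeta)=v$. It satisfies

$$\|v(\zeta)\|\le\tfrac43\|v\|,\qquad\|v(\zeta)-v\|\le\frac{\|v\|}{2n}.$$

The shortest tangent vector at $\zeta$ that $X'(\zeta)$ maps to $v(\zeta)$ defines a $C^1$ vector field on $O$, of norm at most $2\delta/3$. Its trajectory from $\theta$ therefore exists in $O$ up to time one. The endpoint is the required $\theta'$. ■

Next we describe a finite experiment. Let $\theta$ be uniform on the cube $(0,1)^{n\times(n+1)}$, and let $\theta_j$ consist of its rows with indices in $I_j$. At time $t=1,\dots,T$, a deterministic Borel strategy chooses an index $j(t)$ and a polynomial $f$ of degree at most two in $\theta_{j(t)}$. It learns the value of $f$.

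We attach manifolds $M_j(t)$ to this experiment. Initially, $M_j(0)$ is the open cube for $\theta_j$. At time $t$, only the manifold with $j=j(t)$ changes. Write $M=M_j(t-1)$ and let $\nabla f$ be the gradient along $M$. Let $M'$ be the set where $\nabla f\ne0$, and let $M''$ be the interior of $M\setminus M'$ in $M$. The rest of $M$ has smaller dimension.

We record which of $M'$ and $M''$ contains $\theta_j$, and we let $M_j(t)$ be the level set of $f$ through $\theta_j$ within that set. The *history* $\mathcal H_t$ consists of the answers and these records up to time $t$. Each $M_j(t)$ is a manifold of bounded complexity determined by $\mathcal H_t$. Put

$$M(t)=\prod_lM_l(t),\qquad M^j(t)=\{\theta_j\}\times\prod_{l\ne j}M_l(t).$$

The second lemma says that exact answers rarely concentrate the conditional law on a small part of these manifolds. Its proof uses the talweg construction, as in Kurdyka [11].

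**Lemma 3.2.** *Let $Z\subset M(t)$ be determined measurably by $\mathcal H_t$, or let $Z\subset M^j(t)$ be determined measurably by $\mathcal H_t$ and $\theta_j$. If its volume is always at most $C\delta$, where $0<\delta<1$, then $\mathbb P(\theta\in Z)\le C\delta^c$.*

*Proof.* We show by induction that, given $\mathcal H_t$, the blocks are independent, each $\theta_j$ has a density $g_{j,t}$ on $M_j(t)$, and

$$\mathbb P\big(g_{j,t}(\theta_j)>K^t\big)\le C/K\qquad\text{for all }K\ge1. \tag{7}$$

This is clear for $t=0$. Conditional independence is preserved, because each new observation depends on one block only. Let $g$ and $g^+$ be the densities of that block before and after the observation. The block lies in $M'\cup M''$ almost surely. It suffices to prove that $g^+/g>K$ has conditional probability at most $C/K$.

On $M''$, the function $f$ takes at most $C$ values, and $g^+/g$ is the reciprocal of the probability of the observed outcome. This gives the bound on $M''$.

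On $M'$, the coarea formula gives

$$g^+=\frac{g}{\|\nabla f\|\,p(a)},\qquad p(a)=\int_{M'\cap\{f=a\}}\frac g{\|\nabla f\|},$$

where $a$ is the answer and $p$ is its subprobability density. Let $\mu(a)$ be the infimum of $\|\nabla f\|$ over this level set.

For $\varepsilon>0$, select semialgebraically a point $\zeta(a)$ in each nonempty level set with $\|\nabla f(\zeta(a))\|\le\mu(a)+\varepsilon$. The curve $\zeta$ is injective and piecewise $C^1$. By (S2), its length is at most $C$, uniformly in $\varepsilon$. Differentiating $f(\zeta(a))=a$ gives $1\le(\mu(a)+\varepsilon)\|\zeta'(a)\|$. Letting $\varepsilon\to0$, we obtain

$$\int_{f(M')}\frac{da}{\mu(a)}\le C.$$

If $g^+/g>K$, then $p(a)<1/(K\mu(a))$. The probability of this event is thus at most $C/K$, which proves (7).

Take $K=\delta^{-1/(2mT)}$. Except with probability $C/K$, the conditional density of $\theta$ on $M(t)$, or on $M^j(t)$, is at most $\delta^{-1/2}$ at $\theta$. Hence $\mathbb P(\theta\in Z)\le C/K+C\delta^{1/2}$. ■

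For a finite set $G\subset\mathbb R^n$, consider the polynomials of degree at most two that vanish on $G$, with the Euclidean norm on their coefficients. Let $R_G$ be the sum of the squares of an orthonormal basis of this space. It does not depend on the basis. It has degree at most four and bounded coefficients, and it vanishes on $G$ together with its gradient. Moreover, $R_G\ge q^2$ on $\mathbb R^n$ for every $q$ of norm one in the space.

The third lemma is the main step.

**Lemma 3.3.** *Let $T\ge1$ and $S$ be given by (6), and let $0<\delta<1$. Let $X$ be a polynomial map of bounded degree with $\|X\|\le C$ on the cube. Put $y(\theta)=(1,X(\theta))\in\mathbb R^{n+1}$, and suppose that*

$$\|X'(\theta)h\|\ge\delta\|h\,y(\theta)\|-\delta^{S+2}\|h\| \tag{8}$$

*for all $\theta$ in the cube and all $h\in\mathbb R^{n\times(n+1)}$. After $T$ steps, let the strategy name a set $G$ of at most $\lceil T/\omega\rceil$ points. Then*

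$$\mathbb P\big(R_G(X(\theta))<\delta^{4S+9}\big)\le C\delta^c.$$

*Proof.* We may assume that $\delta$ is small. We apply Lemma 3.1 a bounded number of times, on the manifolds $M^j(t)$ and $M(T)$. By Lemma 3.2, the point $\theta$ avoids all the exceptional sets with probability at least $1-C\delta^c$. We work on this event.

Let $\mathcal T_j(t)$ be the tangent space of $M_j(t)$ at $\theta_j$. For an integer $0\le s\le S$, let $r_j(t,s)$ be the number of singular values at least $\delta^s$ of the map

$$\mathcal T_j(t)\to\mathbb R^{k_j},\qquad h\mapsto h\,y(\theta). \tag{9}$$

Put $D(t,s)=\sum_jr_j(t,s)$. We have $r_j(0,s)=k_j$, and $r_j(t,s)$ is nondecreasing in $s$. A step of the experiment replaces one tangent space by a subspace of codimension at most one. By interlacing, at time $t$ only $r_{j(t)}$ can change, and it can only drop by one.

The maps (9) for different blocks have orthogonal domains and orthogonal ranges. By (8), the restriction of $X'(\theta)$ to the tangent space of $M^j(t)$ therefore has at least $\sum_{l\ne j}r_l(t,s)$ singular values of size at least $\delta^{s+1}/2$. On $M(t)$ it has at least $D(t,s)$ of them.

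*Step 1: the cost of the drops in one block.* Fix $j$ and $s\le S-3$. Let $N_j$ be the number of times that block $j$ is measured. Let $\tau_1<\dots<\tau_p$ be the times at which $r_j(\cdot,s+3)$ drops, and put $b_i=\sum_{l\ne j}r_l(\tau_i,s)$. We claim that

$$N_j+k_j\ge b_1+\dots+b_p. \tag{10}$$

We may assume that $p\ge1$. The sequence $b_i$ is nonincreasing. For $a=1,\dots,b_1$, let $i(a)$ be the largest $i$ with $b_i\ge a$. Then $\sum_ai(a)=\sum_ib_i$.

Apply Lemma 3.1 on $M^j(\tau_i)$ with $\gamma=\delta^{s+1}/2$, partitioning according to the value of $r_j(\tau_i,s+3)$. On this manifold $\theta_j$ and $\mathcal T_j(\tau_i)$ are fixed, so only $y$ varies in (9). The corresponding space $U_i=U(\theta)$ has dimension at least $b_i$.

Since $\dim U_{i(a)}\ge a$, we can successively choose orthonormal vectors $e_a\in U_{i(a)}$. Put $\rho=\delta^{s+2}/4$. Lemma 3.1 gives points $\theta^a\in M^j(\tau_{i(a)})$ such that

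$$w_a:=y(\theta^a)-y(\theta)\quad\text{satisfies}\quad\|w_a-\rho(0,e_a)\|\le\frac\rho{2n}.$$

The matrix with columns $w_a$ thus has smallest singular value at least $\rho/2$.

The point $\theta^a$ lies in the same part as $\theta$, so the value of $r_j(\tau_{i(a)},s+3)$ there is $k_j-i(a)$. Also $\mathcal T_j(T)\subset\mathcal T_j(\tau_{i(a)})$. Hence there is a subspace $\Lambda_a\subset\mathbb R^{k_j}$ of dimension $i(a)$ such that

$$|\lambda^Th\,y(\theta^a)|\le\delta^{s+3}\|\lambda\|\|h\|\qquad\text{for }\lambda\in\Lambda_a,\ h\in\mathcal T_j(T).$$

Consider the two spaces of $k_j\times(n+1)$ matrices

$$\mathcal W=\Big\{\sum_a\lambda_aw_a^T:\lambda_a\in\Lambda_a\Big\},\qquad\mathcal T^0=\{h\in\mathcal T_j(T):h\,y(\theta)=0\}.$$

The first has dimension $\sum_ai(a)$. The second has codimension at most $N_j+k_j$. If $h=\sum_a\lambda_aw_a^T$ belongs to both, then

$$\|h\|^2=\sum_a\lambda_a^Thw_a=\sum_a\lambda_a^Th\,y(\theta^a)\le\delta^{s+3}\|h\|\sum_a\|\lambda_a\|\le8\sqrt n\,\delta\,\|h\|^2.$$

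For small $\delta$ this forces $h=0$, and (10) follows.

*Step 2: many singular values survive.* Consider the quantity

$$\sum_{i<l}r_i(t,s+3)\,r_l(t,s+3).$$

It equals $\Pi$ at time zero and is at most $D(T,S)^2/2$ at time $T$. When $r_j$ drops at time $t$, it decreases by $\sum_{l\ne j}r_l(t,s+3)$. This decrease exceeds the corresponding term of (10) by at most $D(t,s+3)-D(t,s)$. Summing (10) over $j$ therefore gives

$$T+n\ge\Pi-\tfrac12D(T,S)^2-\sum_{t=1}^T\big(D(t,s+3)-D(t,s)\big).$$

Average this over the $\omega n$ values $s=0,3,\dots,S-3$. The last sum telescopes in $s$, and its average is at most $T/\omega$. By (6),

$$\tfrac12D(T,S)^2\ge\Pi-n-T-T/\omega\ge T/\omega. \tag{11}$$

*Step 3: a quadric through $G$ stays away from $X(\theta)$.* Apply Lemma 3.1 on $M(T)$ with $\gamma=\delta^{S+1}/2$, partitioning according to whether $R_G\circ X<\delta^{4S+9}$. The space $U=U(\theta)$ has dimension at least $D(T,S)$.

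The polynomials of degree at most two on $U$ form a space of dimension $(\dim U+1)(\dim U+2)/2$. By (11), this exceeds $\lceil T/\omega\rceil$. So there is a polynomial $q$ on $\mathbb R^n$, of degree at most two and norm one, that vanishes on $G$ and depends only on the orthogonal projection onto $U$.

Put $\rho=\delta^{S+2}/4$. Since $X(\theta)$ is bounded, equivalence of norms on quadratic polynomials gives $v\in U$ with

$$\|v\|\le\rho,\qquad|q(X(\theta)+v)|\ge c\rho^2.$$

The point $\theta'$ supplied by Lemma 3.1 has $q(X(\theta'))=q(X(\theta)+v)$. Thus $R_G(X(\theta'))\ge c\delta^{4S+8}\ge\delta^{4S+9}$. Since $\theta$ lies in the same part, also $R_G(X(\theta))\ge\delta^{4S+9}$. ■

*Proof of Theorem 2.* We divide the run into phases and apply Lemma 3.3 to each of them.

*Step 1: localization.* Fix a rational point $a\in\mathbb R^n$, a rational $\varrho>0$ and a rational invertible matrix $H$. Let $B$ be the closed complex ball of radius $2\varrho$ about $a$. Let $\mathcal A$ be the event that

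$$\|I-H^{-1}F'(z)\|\le\tfrac14\qquad\text{for all }z\in B$$

and that $F$ has a real root $x^*$ with $\|x^*-a\|\le\varrho$. This root is then unique in $B$. Every nonsingular real root arises from one of the countably many triples $(a,\varrho,H)$. It therefore suffices to prove the bound on $\mathcal A$. Constants may now depend on the triple.

*Step 2: a polynomial that records the past.* A phase consists of $T$ consecutive measurements. It produces $T$ query points and $T$ approximations. Divide these $2T$ points, by a fixed rule, into $2\omega$ groups of at most $\lceil T/\omega\rceil$ points. Let $P_\ell$ be the product of the polynomials $R_G$ over all groups of the first $\ell$ phases, with $P_0=1$.

The polynomial $P_\ell$ is nonnegative on $\mathbb R^n$. It is not identically zero, because $T<n^2/2$. It vanishes, together with its gradient, at all points of these phases. Its degree is at most $8\omega\ell$, and the sum of the absolute values of its coefficients is at most $C^\ell$.

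Let $\mathcal K$ be the real Hilbert space with orthonormal basis $x^\nu/\sqrt{\nu!}$. This is the Cameron–Martin space of each $F_i$. Let $\Gamma$ be the Gram matrix in $\mathcal K$ of $P_\ell$ and its products with the $n$ coordinate functions. If $u_0$ is a sufficiently large constant, then

$$\|\Gamma\|\le e^u,\qquad\|P_\ell\|_{C^1(B)}\le e^u\qquad\text{for }u\ge u_0+\ell^2. \tag{12}$$

Put $\Lambda=300\,\omega^2n$. We will prove that, for all $\ell\ge0$ and all integers $u\ge u_0+\ell^2$,

$$\mathbb P\big(\mathcal A,\ P_\ell(x^*)\ge e^{-u},\ P_{\ell+1}(x^*)<e^{-\Lambda u}\big)\le Ce^{-cu}. \tag{13}$$

*Step 3: reduction to a cube.* Condition on the seed, and on the values and Jacobians of the whole map $F$ at the query points of the first $\ell$ phases. This fixes the earlier answers and $P=P_\ell$.

These are successive linear observations of a Gaussian field, each chosen on the basis of the preceding ones. The conditional law is therefore Gaussian, and the Cameron–Martin space of each component consists of the functions in $\mathcal K$ that vanish with their gradients at those points (see [3]). This space contains $P$ times every affine function. Splitting off these directions gives

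$$F(x)=F_0(x)+P(x)\,\Theta\,(1,x)^T.$$

Here $\Theta\Gamma^{1/2}$ is a standard Gaussian $n\times(n+1)$ matrix, conditionally independent of $F_0$. Condition on $F_0$ as well.

Tile the space of $\Theta$ by cubes of side $\kappa=e^{-5u}$. The cubes that contain no point with $\|\Theta\Gamma^{1/2}\|\le e^u$ have total probability at most $Ce^{-u}$. On each of the other cubes, (12) shows that the logarithm of the density varies by at most $C\kappa e^{3u/2}\le\ln2$.

Condition on one of these other cubes. At the price of a factor two in probabilities, we may assume that

$$F(x)=F_\theta(x):=\hat F(x)+\kappa P(x)\,\theta\,(1,x)^T,$$

where $\hat F$ is fixed and $\theta$ is uniform on the unit cube. Each measurement in the next phase is a polynomial of degree at most two in one block $\theta_j$. The phase is thus an experiment of the kind considered in Lemma 3.3.

*Step 4: the root as a function of $\theta$.* We may assume that some parameter $\theta^\circ$ in the cube satisfies $\mathcal A$ and has a root $x^\circ$ with $P(x^\circ)\ge e^{-u}$. Otherwise the cube contributes nothing to (13).

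For complex $\theta$ with $\|\theta\|\le e^u$, (12) gives

$$\|F_\theta-F_{\theta^\circ}\|_{C^1(B)}\le Ce^{-3u}.$$

For large $u_0$, the map $z\mapsto z-H^{-1}F_\theta(z)$ has Lipschitz constant at most $\frac12$ on $B$, and it moves $x^\circ$ by at most $Ce^{-3u}$. Hence $F_\theta$ has a unique root $x(\theta)$ in $B$, and $\|x(\theta)-x^\circ\|\le Ce^{-3u}$. This root is holomorphic in $\theta$ and real for real $\theta$. By (12), $|P(x(\theta))|\ge e^{-u}/2$.

Implicit differentiation gives

$$x'(\theta)h=-\kappa P(x(\theta))\,F_\theta'(x(\theta))^{-1}\,h\,(1,x(\theta))^T.$$

With $\delta=e^{-7u}$, we obtain $\|x'(\theta)h\|\ge\delta\|h\,(1,x(\theta))^T\|$ on the unit cube.

Let $X$ be the Taylor polynomial of $x(\cdot)$ at zero of degree $7(4S+11)$. Since $x(\cdot)$ is bounded on the ball of radius $e^u$, Cauchy's estimates give

$$\|X-x(\cdot)\|_{C^1(\text{cube})}\le Ce^{-u}\delta^{4S+11}.$$

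Thus $X$ is bounded on the cube and satisfies (8).

Apply Lemma 3.3 to each of the $2\omega$ new groups. Except with probability $C\delta^c$, all of them satisfy $R_G(X(\theta))\ge\delta^{4S+9}$, and consequently $R_G(x(\theta))\ge\delta^{4S+10}$. If also $P(x(\theta))\ge e^{-u}$, then

$$P_{\ell+1}(x(\theta))\ge\exp\big(-u(1+14\omega(12\omega n+10))\big)\ge e^{-\Lambda u},$$

because $n\ge2$. On $\mathcal A$ we have $x(\theta)=x^*$, so (13) is proved.

*Step 5: iteration.* The bounds (13) are summable over all admissible pairs $(\ell,u)$. Almost surely, only finitely many of these events occur. Fix such an outcome in $\mathcal A$.

By induction on $\ell$, taking $u$ large at each stage, we get $P_\ell(x^*)>0$ for all $\ell$. Choose $\ell_0$ beyond all exceptional pairs, and choose an integer $u\ge u_0+\ell_0^2$ with $P_{\ell_0}(x^*)\ge e^{-u}$. The numbers $\Lambda^{\ell-\ell_0}u$ remain admissible, so

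$$P_\ell(x^*)\ge\exp(-\Lambda^{\ell-\ell_0}u)\qquad\text{for all }\ell\ge\ell_0.$$

If $t\le\ell T$, then $P_\ell(x_t)=0$. By (12),

$$\|x_t-x^*\|\ge\min\{\varrho,\ \exp(-2\Lambda^{\ell-\ell_0}u)\}.$$

Taking $\ell=\lceil t/T\rceil$ shows that the efficiency is at most $(\ln\Lambda)/T$. ■

The two theorems together determine the optimal efficiencies.

**Corollary 1.** *The following statements hold as $n\to\infty$.*

*(i) If $\max_jk_j=o(n)$, then $E_{\rm meas}=(2+o(1))\ln n/n^2$. This asymptotic value is attained using block norms alone.*

*(ii) If there are $m\ge2$ blocks of equal size, then, uniformly in $m$,*

$$(2-o(1))\,\frac n{n+m}\cdot\frac{m\ln n}{n^2}\ \le\ E_{\rm filt}\ \le\ (2+o(1))\,\frac m{m-1}\cdot\frac{m\ln n}{n^2}.$$

*(iii) If $m=1$, then*

$$(2-o(1))\frac{\ln n}{n^2}\le E_{\rm filt}\le(8+o(1))\frac{\ln n}{n^2}.$$

*Proof.* By Theorem 1, Algorithm 1 attains $\ln(1+\sigma/4)$ divided by the cost of a cycle. Taking $\sigma=\lceil n/\ln n\rceil$ in (4) and (5) gives all the lower bounds.

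For the upper bounds, fix a method and apply Theorem 2 to every rational starting point. Under Assumption 2, a nonsingular real root exists with positive probability. By Fubini's theorem, there is a real entire $F$ with such a root for which the bound holds for almost every seed and from every rational starting point. Taking $\omega=\lceil\ln n\rceil$, we obtain

$$E_{\rm meas}\le(1+o(1))\frac{\ln n}\Pi\qquad\text{uniformly for }\Pi\ge n^2/5.$$

In (i), $\Pi=(n^2-\sum_jk_j^2)/2=(1-o(1))n^2/2$. In (ii), $\Pi=n^2(m-1)/(2m)$, and a filter evaluation costs $m$ measurements. In (iii), divide the equations into two halves. Then $\Pi=\lfloor n^2/4\rfloor$, and two measurements determine $\|F(z)\|$. ■

**Corollary 2.** *Fix a minimization method that uses only values of the objective, with any memory and randomization, and fix its starting point. Apply it to $f=\frac12\|F\|^2$, where $F$ satisfies Assumption 2. With probability one, its efficiency per function value is at most $(8+o(1))\ln n/n^2$ at every nondegenerate minimizer where $f$ vanishes. The term $o(1)$ depends only on $n$.*

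*Proof.* These minimizers are the nonsingular real roots of $F$. Apply Theorem 2 with the two halves used in Corollary 1(iii). ■

## 4 Conclusions

For equal blocks, the best local efficiency grows in proportion to the number of filter functions, up to constant factors. In this sense the choice $m=n$ recommended in [15] is justified. Replacing the system by the minimization of its merit function loses a factor of order $n$.

When all blocks have size $o(n)$, the best efficiency per scalar measurement is asymptotically that of Brent's methods. Block norms suffice to attain it. Partial derivatives, randomization, unlimited memory and analyticity do not improve its leading term.

The results assume exact arithmetic and concern the limit of high accuracy. They give no bound at a fixed moderate accuracy and no global convergence. The leading constant of $E_{\rm filt}$ also remains open when $m$ or $n/m$ stays bounded. There our bounds differ asymptotically by a factor of at most two for $m\ge2$, and by a factor of four for $m=1$.
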